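# A Sharp Overlap Threshold for Difference-in-Differences when Several Outcomes are Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Difference-in-Differences (DiD) studies often rely on incomplete panels. Testa, Kennedy and Reimherr (2025) identify and efficiently estimate the average treatment effect on the treated (ATT) when one outcome is missing at random (MAR) given the other. We determine how far this extends when $T$ waves may be missing. We assume bounded outcomes, conditional parallel trends in mean, and a possibly non-monotone MAR mechanism under which each wave is missing with probability at most $\delta<1$ at every value of the data. We study two designs: missing follow-ups with an observed baseline, and missing baselines with an observed follow-up.

In both designs, the ATT is identified throughout the model if and only if $\delta<1/(T-1)$. Below this threshold we find the exact worst-case inflation of the efficiency bound for missing follow-ups. Beyond it we find the exact worst-case width of the identified set at every $\delta=1/k$, in both designs. With missing follow-ups the transition is abrupt: at the threshold, the worst case is already as bad as if MAR had not been assumed. The lower bounds use secret sharing to turn non-ignorable missingness into missingness that is exactly MAR.

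## 1 Introduction

DiD compares changes in mean outcomes between treated and untreated units. It needs only one mean per period, arm and covariate value, and so it can be run on repeated cross sections as well as on panels (Sant'Anna and Zhao, 2020). This suggests that incomplete panels should be harmless, provided that missingness is ignorable and each wave has a good chance of being recorded.

Testa, Kennedy and Reimherr (2025), henceforth TKR, confirm this in two periods. When one outcome may be missing, they allow its missingness to depend on the other. When both may be missing, they impose overlap wave by wave and treat only outcome-independent missingness. They name designs with more periods as the natural extension. Related work considers sequential MAR under right censoring (arXiv:2612.07557), and non-ignorable missingness through bounds or auxiliary variables (Rathnayake et al., 2024; Shin, 2024; Li and Mu, 2026).

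The general theory of non-monotone MAR uses a different overlap condition: a *complete* record must have positive probability at every value of the data (Robins et al., 1994; Sun and Tchetgen Tchetgen, 2018). If each of $T$ waves is missing with probability at most $\delta$, this is guaranteed only for $\delta<1/T$. Xu et al. (2025, Remark 2) point out that, under missingness completely at random for instance, the mean of a variable needs only that variable to be observed. They retain complete-case positivity for their theory. Gill et al. (1997) and Gill and Grünwald (2008) describe the structure of ignorable mechanisms on finite spaces. We know of no earlier result that determines what MAR and wave-by-wave overlap imply for a marginal mean or for the ATT.

This paper shows that the answer changes at three values of $\delta$.

- Up to $1/T$, the worst-case efficiency loss with missing follow-ups is the same as with a single incomplete wave. It then grows without bound as $\delta$ approaches $1/(T-1)$.
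- At $1/(T-1)$, identification fails in both designs. With missing follow-ups, the worst-case identified set jumps from a point to the width it has without MAR.
- With missing baselines, parallel trends across all of them softens this jump. For odd $T$, the advantage of MAR is gone at $\delta=2/(T+1)$.

In the Appendix we also settle identification in the two-period case that TKR leave out, where both outcomes may be missing and the MAR mechanism depends on them.

### 1.1 Problem setup

Each unit has covariates $X$, a treatment $A\in\{0,1\}$, an outcome $Y_*$ that is always recorded, and outcomes $Y=(Y_1,\dots,Y_T)$ that may be missing, with $T\ge2$. Let $R\subseteq[T]=\{1,\dots,T\}$ be the set of recorded waves, and put $V=(X,A,Y_*)$. We observe $n$ independent copies of $\mathcal D=(V,R,Y_R)$. Realized outcomes lie in $[0,1]$, and potential outcomes are integrable.

- **Design F (missing follow-ups).** $Y_*$ precedes treatment and $Y_1,\dots,Y_T$ follow it. The target is $\theta=\mathbb E[Y_T^{(1)}-Y_T^{(0)}\mid A=1]$.
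- **Design B (missing baselines).** $Y_1,\dots,Y_T$ precede treatment and $Y_*$ follows it. The target is $\theta=\mathbb E[Y_*^{(1)}-Y_*^{(0)}\mid A=1]$.

With $T=1$, Design B is the main setting of TKR and Design F is that of their Appendix D.1.

## 2 Identification and efficiency bounds

We begin with the causal assumptions.

**Assumption 2.1 (Causal structure).**

- **a. Conditional parallel trends.** For all $s,t\in[T]\cup\{*\}$, $\mathbb E[Y_s^{(0)}-Y_t^{(0)}\mid X,A]$ does not depend on $A$.
- **b. Consistency.** $Y_t=Y_t^{(0)}$ before treatment and $Y_t=Y_t^{(A)}$ after it.
- **c. Positivity.** $\pi(X)=\mathbb P[A=1\mid X]$ is bounded away from 0 and 1.

Let $\alpha=(A-\pi(X))/\{\mathbb E[A](1-\pi(X))\}$, so that $\mathbb E[\alpha]=0$ and $\mathbb E|\alpha|=2$. Iterated expectation gives the usual formulas

$$
\theta=\mathbb E[\alpha(Y_T-Y_*)]\ \text{ in Design F},\qquad
\theta=\mathbb E[\alpha(Y_*-Y_t)]\ \text{ for every }t\in[T]\text{ in Design B}. \tag{1}
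$$

**Assumption 2.2 (Missingness).** Fix $\delta\in(0,1)$. There is a *mechanism* $\gamma=(\gamma_r)_{r\subseteq[T]}$, consisting of nonnegative functions that sum to one at every $(v,y)$, such that:

- **a. Missing at random.** $\mathbb P[R=r\mid V,Y]=\gamma_r(V,Y_r)$.
- **b. Wave-by-wave overlap.** $\sum_{r\not\ni t}\gamma_r(v,y_r)\le\delta$ for every $t$ and every $(v,y)$.

**Remark 2.3.** Part **a** is the condition of Rubin (1976). For $T=1$ it is the outcome-dependent MAR assumption of TKR. As is usual, the mechanism is defined on the whole sample space (see Jaeger, 2005), and our positive results use this. Part **a** implies that $Y_t$ is independent of $\mathbf 1\{t\in R\}$ given $V$ and the other waves. Our lower bounds therefore also hold under this weaker way of extending the assumption of TKR.

The *model* consists of all laws satisfying Assumptions 2.1 and 2.2. We call $\theta$ *identified* if any two members with the same law of $\mathcal D$ have the same $\theta$. A small example shows what can go wrong.

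**Example 2.4 (Ties).** Take $T=2k-1$ binary waves, with $k\ge2$. If the waves other than $j$ contain equally many zeros and ones, wave $j$ alone goes missing with probability $1/k$. Any remaining probability goes to the complete record. This mechanism satisfies Assumption 2.2 with $\delta=1/k$.

Let $Y$ be uniform on the sequences with $k$ ones, or uniform on those with $k-1$ ones. In both cases we see a uniformly placed gap and a uniformly chosen tied sequence. Yet every wave has mean $k/T$ in the first case and $(k-1)/T$ in the second.

When $\delta$ is small enough this cannot happen, even if no record is ever complete. For $\delta<1/(T-1)$, define

$$
\rho=\min\bigl\{1-\delta,\ (T-1)\bigl(1-(T-1)\delta\bigr)\bigr\}>0. \tag{2}
$$

The first term is the minimum when $\delta\le1/T$, and the second when $\delta\ge 1/T$.

**Lemma 2.5 (A completely random subsample).** *Let Assumption 2.2 hold with $\delta<1/(T-1)$, and fix $t\in[T]$. There is a randomized rule, using only $\mathcal D$ and $\gamma$, that keeps a unit only if $t\in R$, and keeps it with conditional probability exactly $\rho$ given $(V,Y)$.*

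The rule requires the mechanism, but its main consequence does not. For a law $P$ of $(V,Y)$, write $P_t$ for the law of $(V,Y_t)$, and $P^\gamma$ for the law of $\mathcal D$ under mechanism $\gamma$. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Proposition 2.6 (Stability).** *Let $\gamma$ and $\gamma'$ satisfy Assumption 2.2 with $\delta<1/(T-1)$. For all laws $P,Q$ and all $t\in[T]$,*

$$
\rho\,H^2(P_t,Q_t)\le H^2(P^\gamma,Q^{\gamma'}).
$$

**Theorem 2.7 (Identification threshold).** *Under Assumptions 2.1 and 2.2, in either design, $\theta$ is identified if and only if $\delta<1/(T-1)$.*

We next ask how much precision is lost below the threshold. Consider Design F. With complete data, $\theta$ is a pathwise differentiable function of $P_T$, with efficient influence function

$$
\varphi^{\rm full}=\alpha\bigl(Y_T-Y_*-\mathbb E[Y_T-Y_*\mid X,A=0]\bigr)-\frac{A}{\mathbb E[A]}\theta
$$

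(Sant'Anna and Zhao, 2020, Proposition 1). Let $\mathcal V^{\rm full}$ be its variance.

The observed-data efficiency bound is $\mathcal V=\sup\dot\theta^2/I$, with $0/0=0$. The supremum is over one-dimensional submodels through the given law along which the law of $(V,Y,R)$ is differentiable in quadratic mean and Assumption 2.1c holds uniformly. Here $\dot\theta$ is the derivative of the target and $I$ is the Fisher information in $\mathcal D$.

**Theorem 2.8 (Worst-case efficiency loss).** *In Design F, under Assumptions 2.1 and 2.2 with $\delta<1/(T-1)$,*

$$
\sup\frac{\mathcal V}{\mathcal V^{\rm full}}=\frac1\rho=
\begin{cases}
\dfrac1{1-\delta}, & \delta\le \dfrac1T,\\[3mm]
\dfrac1{(T-1)\{1-(T-1)\delta\}}, & \dfrac1T\le\delta<\dfrac1{T-1}.
\end{cases}
$$

*The supremum is over members of the model with $\mathcal V^{\rm full}>0$. It is unchanged if the mechanism is known.*

## 3 Estimation and inference

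### 3.1 Beyond the threshold

When identification fails, we measure the failure by the *identification radius*

$$
\Delta(T,\delta)=\tfrac12\sup|\theta-\theta'|.
$$

The supremum is over pairs of members of the model with the same law of $\mathcal D$. Thus $2\Delta$ is the worst-case width of the identified set, and $\Delta$ is nondecreasing in $\delta$. A subscript indicates the design. Put

$$
N=\binom{T-1}{\lfloor (T-1)/2\rfloor}.
$$

**Theorem 3.1 (Identification radius).** *Let $T\ge3$ and $1/(T-1)\le\delta<1$.*

**a.** *Under Assumptions 2.1 and 2.2,*

$$
\Delta_{\rm F}(T,\delta)\le\min\Bigl\{\frac{\delta}{2-\delta},\ \frac{N-1}{N+1}\Bigr\}.
$$

*Equality holds if $\delta$ is a fraction with denominator at most $T-1$, and also if $\delta\ge1-1/N$.*

**b.** *Under Assumptions 2.1 and 2.2,*

$$
\Delta_{\rm B}(T,\delta)\le\min\Bigl\{\frac{\delta}{2-\delta},\ \frac{\delta-1/T}{1-\delta}\Bigr\}.
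$$

*Equality holds if $\delta=1/k$ for an integer $2\le k\le T-1$.*

**c.** *Suppose MAR is dropped, leaving only Assumption 2.1 and $\mathbb P[t\notin R\mid V,Y]\le\delta$ for all $t$. Then the radius is $\delta/(2-\delta)$ in both designs.*

**Remark 3.2.** Part **c** is an elementary benchmark, in the spirit of Aronow and Lee (2013). At the threshold, $\Delta_{\rm F}$ jumps from zero to this benchmark, which equals $1/(2T-3)$. At the same point $\Delta_{\rm B}$ jumps to $1/\{T(T-2)\}$. The two terms in part **b** cross at $\delta=2/(T+1)$. The table evaluates Theorems 2.8 and 3.1 for $T=11$.

| $\delta$ | Efficiency factor (F) | $\Delta_{\rm F}$ | $\Delta_{\rm B}$ |
|---|---|---|---|
| $1/11$ | 1.1 | 0 | 0 |
| $0.095$ | 2 | 0 | 0 |
| $0.099$ | 10 | 0 | 0 |
| $1/10$ | not identified | $1/19$ | $1/99$ |
| $1/8$ | not identified | $1/15$ | $3/77$ |
| $1/6$ | not identified | $1/11$ | $1/11$ |

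**Remark 3.3 (How the examples work).** We start from a latent variable that says which missingness patterns are available to a unit. We then encode it in the outcomes so that each pattern reveals that it was available, and nothing else about the latent variable. Revealing this much makes the mechanism MAR. Revealing no more keeps the two laws indistinguishable.

Part **a** uses the additive secret sharing of Ito et al. (1987). Part **b** needs more, because at most $k$ patterns may be available at *any* point of the sample space. We obtain this by making the available patterns the roots of a shared polynomial of degree $k$. The use of polynomials to share secrets goes back to Shamir (1979).

### 3.2 Inference

**Corollary 3.4.** *Let Assumptions 2.1 and 2.2 hold, in either design, and let $n\ge1$.*

**a.** *Every estimator has worst-case mean absolute error at least $\Delta(T,\delta)$. Every confidence interval with coverage at least $1-\beta$ throughout the model has worst-case expected length at least $2(1-2\beta)\Delta(T,\delta)$.*

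**b.** *Suppose $\delta<1/(T-1)$ and $(V,Y)$ ranges over a known finite set, so that $\mathcal D$ has $K<\infty$ possible values. There is an estimator $\hat P$, requiring no knowledge of the mechanism, with $\mathbb E H^2(\hat P_t,P_t)\le4K/(n\rho)$ for every $t$.*

## 4 Conclusions

Under outcome-dependent MAR, wave-by-wave overlap identifies the ATT when at most two waves can be missing. With three or more, the numerical value of the overlap constant decides identification, and the critical nonresponse probability is $1/(T-1)$. Beyond it, any extension of the outcome-dependent results of TKR needs a further assumption, such as monotone dropout or complete-case positivity. This applies to staggered adoption too, since a single treated cohort is a special case.

Our results are worst-case statements, and a particular mechanism may identify the ATT at much larger $\delta$. Outside the values of $\delta$ listed in Theorem 3.1, we have only the stated upper bounds and the lower bounds that follow by monotonicity. The exact radius there, and the exact efficiency loss in Design B, remain open.

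# Appendix

## A Proof of main statements

Throughout, $m=T-1$ and $\kappa=1-m\delta$.

### A.1 Proof of Lemma 2.5

Let $J=[T]\setminus\{t\}$. For $M\subseteq J$, let $p_M=\gamma_{[T]\setminus M}$ be the probability that exactly the waves in $M$ are missing. It does not depend on $y_M$. Overlap gives

$$
\sum_{M\subseteq J}p_M\ge1-\delta,\qquad \sum_{M\subseteq J:\,j\in M}p_M\le\delta\quad(j\in J). \tag{3}
$$

It suffices to find functions $q_M$, not depending on $y_M$, with $0\le q_M\le p_M$ and $\sum_Mq_M=\rho$. We then keep a unit with missing set $M$ with probability $q_M/p_M$.

*Case $\delta\le1/T$.* Set $q_M=p_M$ for $M\ne\emptyset$. These sum to at most $m\delta\le1-\delta$. Hence $q_\emptyset=1-\delta-\sum_{M\neq\emptyset}p_M$ is nonnegative, and it is at most $p_\emptyset$ by (3).

*Case $\delta>1/T$.* Now $0<\kappa<\delta$ and $\rho=m\kappa$. Put $\lambda=\kappa/\delta$ and, for $j\in J$,

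$$
w_j=p_{\{j\}},\qquad a_j=\sum_{M\subseteq J:\ j\in M,\ |M|\ge2}\frac{p_M}{|M|}.
$$

Neither depends on $y_j$, and $w_j+2a_j\le\delta$ by (3). Define

$$
q_M=\lambda p_M\ \ (|M|\ge2),\qquad
q_{\{j\}}=\min\{w_j,\ \kappa-\lambda a_j\},\qquad
q_\emptyset=\sum_{j\in J}d_j,
$$

where $d_j=(\kappa-\lambda a_j-w_j)_+$. These are nonnegative, because $\kappa-\lambda a_j=\lambda(\delta-a_j)$. Their sum is $\lambda\sum_ja_j+\sum_j(\kappa-\lambda a_j)=m\kappa$. Only $q_\emptyset\le p_\emptyset$ remains to be checked.

Let $e_j=\delta-w_j-a_j\ge a_j$. By (3),

$$
p_\emptyset\ge1-\delta-\sum_j(w_j+a_j)=\sum_je_j-(1-\lambda)\delta.
$$

If every $d_j$ is zero, there is nothing to prove. Otherwise it suffices to show that

$$
\sum_j(e_j-d_j)\ge(1-\lambda)\delta. \tag{4}
$$

An index with $d_j=0$ contributes $e_j\ge a_j\ge0$. An index with $d_j>0$ contributes

$$
e_j-d_j=(1-\lambda)(\delta-a_j)\ge(1-\lambda)\delta/2.
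$$

So (4) holds if two indices have $d_j>0$.

Suppose exactly one index $j$ does. Each set $M$ counted in $a_j$ contributes the same amount to some other $a_i$, so $\sum_{i\ne j}a_i\ge a_j$. The left side of (4) is then at least $(1-\lambda)(\delta-a_j)+a_j\ge(1-\lambda)\delta$. ∎

### A.2 Proof of Proposition 2.6

The average $\bar\gamma=(\gamma+\gamma')/2$ also satisfies Assumption 2.2. Let $f_r$ and $f'_r$ be the densities of $(V,Y_r)$ under $P$ and $Q$, with respect to the sum of these two laws. Since $P^{\bar\gamma}$ and $Q^{\bar\gamma}$ are probability measures and $\bar\gamma_r\ge\sqrt{\gamma_r\gamma'_r}$,

$$
H^2(P^{\bar\gamma},Q^{\bar\gamma})
=2-2\sum_r\int\bar\gamma_r\sqrt{f_rf'_r}
\le2-2\sum_r\int\sqrt{\gamma_rf_r\,\gamma'_rf'_r}
=H^2(P^\gamma,Q^{\gamma'}). \tag{5}
$$

This is a quantitative form of the uniqueness of the ignorable factorization, which Gill et al. (1997) proved for finite spaces.

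Now apply the rule of Lemma 2.5 for $\bar\gamma$. Output $(V,Y_t)$ if the unit is kept, and a fixed symbol otherwise. Under $P^{\bar\gamma}$, the output has law $\rho P_t$ plus mass $1-\rho$ on the symbol, and likewise under $Q^{\bar\gamma}$. The squared Hellinger distance between the outputs is $\rho H^2(P_t,Q_t)$. A Markov kernel cannot increase Hellinger distance, so (5) finishes the proof. ∎

### A.3 Three tools for the lower bounds

In our examples each wave takes values in a finite alphabet, identified with a subset of $[0,1]$. We define each mechanism on the entire product of the alphabets. Rounding each coordinate to its alphabet then extends the mechanism to $[0,1]^T$ and preserves Assumption 2.2.

The first tool turns two missing-data laws into two DiD models. We take $Y_*=0$ in Design F and, unless stated otherwise, $Y_*=1/2$ in Design B.

**Lemma A.1.** *Let $P,Q$ be laws of $(Y_*,Y,R)$ that satisfy the missingness assumptions in force and induce the same law of $(Y_*,R,Y_R)$. Suppose $\mathbb E_PY_t-\mathbb E_QY_t=g\ge0$, for $t=T$ in Design F, or for all $t\in[T]$ in Design B. Then the identification radius is at least $g$.*

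*Proof.* Use no covariates and let $\mathbb P[A=1]=1/2$. Give the treated the law $P$ and the controls the law $Q$.

In Design F, draw the untreated potential outcomes of the treated from the law of $Y$ under $Q$. Then Assumption 2.1 holds and $\theta=g$. In Design B, set $Y_*^{(0)}=Y_*+g$ for the treated. The arms then differ by $g$ in every untreated mean, so Assumption 2.1 holds and $\theta=-g$.

Exchanging $P$ with $Q$, and $g$ with $-g$, reverses the sign of $\theta$ and preserves the law of $\mathcal D$. ∎

**Lemma A.2 (Additive sharing; Ito et al., 1987).** *Let $r_1,\dots,r_b$ be nonempty subsets of $[m]$, none contained in another. There are finite alphabets for waves $1,\dots,m$, functions $s_i(y_{r_i})\in\{0,1\}$, and a law $L_s$ of $Y_{[m]}$ for each $s\in\{0,1\}^b$, such that under $L_s$:*

1. *$s_i(Y_{r_i})=s_i$ for every $i$;*
2. *the law of $Y_{r_i}$ depends on $s$ only through $s_i$.*

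*Proof.* Wave $t$ holds one bit $z_{it}$ for each $i$ with $t\in r_i$. Put $s_i(y_{r_i})=\sum_{t\in r_i}z_{it}\bmod2$. Independently for each $i$, draw $(z_{it})_{t\in r_i}$ uniformly among the strings with parity $s_i$.

For $l\ne i$, the set $r_i$ omits an element of $r_l$. The bits $(z_{lt})_{t\in r_i\cap r_l}$ are therefore uniform, whatever the value of $s_l$. ∎

**Lemma A.3 (Sharing by roots).** *Let $2\le k<T$. There are a finite set $\mathcal G$, a map $z\mapsto S(z)\subseteq[T]$ on $\mathcal G^T$, and a law $L_S$ on $\mathcal G^T$ for each $k$-subset $S$ of $[T]$, such that:*

1. *$|S(z)|\le k$ for every $z$, and whether $j\in S(z)$ depends only on $z_{-j}$;*
2. *$S(Z)=S$ when $Z\sim L_S$;*
3. *the law of $Z_{-j}$ under $L_S$ is the same for all $S\ni j$.*

*Proof.* Take a prime $q>T$ and view $1,\dots,T$ as elements of $\mathbb F_q$. Let $\mathcal G$ be the set of monic polynomials of degree $k-1$ over $\mathbb F_q$. Put

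$$
F_z(x)=\sum_{t=1}^T(x-t)z_t(x),\qquad S(z)=\{j\in[T]:F_z(j)=0\}.
$$

The polynomial $F_z$ has degree $k$ and leading coefficient $T\neq0$, so it has at most $k$ roots. The value $F_z(j)$ does not involve $z_j$. This proves (1).

For $|S|=k$, we have $S(z)=S$ exactly when $F_z=T\prod_{i\in S}(x-i)$. Fix $j\in S$, and let

$$
B_j=\Bigl\{z_{-j}:\sum_{t\ne j}(j-t)z_t(j)=0\Bigr\}.
$$

This set is nonempty, since we may take every $z_t=(x-j)^{k-1}$. If $S(z)=S$, then $z_{-j}\in B_j$. Conversely, for $z_{-j}\in B_j$, the polynomial

$$
T\prod_{i\in S}(x-i)-\sum_{t\ne j}(x-t)z_t(x)
$$

is monic of degree $k$ and vanishes at $j$. It therefore equals $(x-j)z_j(x)$ for exactly one $z_j\in\mathcal G$.

So $z\mapsto z_{-j}$ is a bijection from $\{z:S(z)=S\}$ onto $B_j$. Let $L_S$ be uniform on the former set. Then (2) holds, and $Z_{-j}$ is uniform on $B_j$, which does not depend on $S$. ∎

### A.4 Proof of Theorem 2.8

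*Upper bound.* Take a submodel with parameter $\varepsilon$. Differentiability in quadratic mean is preserved by measurable maps (van der Vaart, 1998, Lemma 25.34). It therefore holds for $\mathcal D$, with information $I$, and for $(V,Y_T)$, with some score $\ell$ and information $I_T=\mathbb E[\ell^2]$.

The corresponding squared Hellinger distances from $\varepsilon=0$ are $\varepsilon^2I/4+o(\varepsilon^2)$ and $\varepsilon^2I_T/4+o(\varepsilon^2)$. Proposition 2.6 gives $\rho I_T\le I$. Hence

$$
\dot\theta^2=\mathbb E[\varphi^{\rm full}\ell]^2\le\mathcal V^{\rm full}I_T\le\mathcal V^{\rm full}I/\rho.
$$

*Lower bound.* We construct a fixed mechanism and laws $P^{(\varepsilon)}$ of $Y$ under which $Y_T$ is Bernoulli$(1/2+\varepsilon)$. Use no covariates, $Y_*=0$ and $\mathbb P[A=1]=1/2$. Give the treated $P^{(\varepsilon)}$ and the controls $P^{(-\varepsilon)}$, with counterfactuals as in Lemma A.1. At $\varepsilon=0$ we then have $\dot\theta=2$ and $\mathcal V^{\rm full}=1$, so $\mathcal V/\mathcal V^{\rm full}\ge4/I$.

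If $\rho=1-\delta$, let the other waves be constant and delete wave $T$ with constant probability $\delta$. Then $I=4(1-\delta)$, as required.

Otherwise $m\ge2$ and $0<\kappa<\delta$. Apply Lemma A.2 with $r_j=[m]\setminus\{j\}$ for $j\in[m]$. Let $w_j=\delta$ if $s_j=0$, and $w_j=\kappa$ if $s_j=1$. Define

$$
\gamma_{[T]\setminus\{j\}}=w_j\ \ (j\in[m]),\qquad
\gamma_{[m]}=\min\Bigl\{\delta,\ 1-\sum_jw_j\Bigr\},
$$

and give the remaining probability to the complete record. Assumption 2.2 holds. The quantity $1-\sum_jw_j$ equals $\kappa$ at $s=\mathbf 0$, and equals $\delta$ at each unit vector $s=\mathbf e_j$. So there are no complete records at these values of $s$.

Fix $0<\eta<1/T$. Put

$$
p(\mathbf 0)=p(\mathbf e_j)=\eta,\quad p(\mathbf 1)=1-T\eta,\qquad
c(\mathbf 0)=-(m-1),\quad c(\mathbf e_j)=1,\quad c(\mathbf 1)=0.
$$

For small $|\varepsilon|$, give the pair $(s,Y_T=y)$ probability $p(s)/2+\varepsilon c(s)(2y-1)$, for $y\in\{0,1\}$. Given this pair, draw $Y_{[m]}\sim L_s$. Since $\sum_sc(s)=1$, the mean of $Y_T$ is $1/2+\varepsilon$.

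We compute the information pattern by pattern.

- Pattern $[m]$ contributes nothing, since the law of $s$ is fixed.
- The complete pattern contributes nothing, since it occurs only at $s=\mathbf 1$.
- In pattern $[T]\setminus\{j\}$, Lemma A.2 shows that the likelihood depends on $\varepsilon$ only through the law of $(s_j,Y_T)$. The cells with $s_j=0$ are constant, because $c(\mathbf 0)+\sum_{i\ne j}c(\mathbf e_i)=0$. The two cells with $s_j=1$ have probabilities $(1-m\eta)/2\pm\varepsilon$, and there the pattern has probability $\kappa$.

Summing over $j$ gives $I=4m\kappa/(1-m\eta)$. Thus $\mathcal V/\mathcal V^{\rm full}\ge(1-m\eta)/\rho$. Let $\eta\downarrow0$. The mechanism was fixed along every submodel used, so knowing it does not lower the supremum. ∎

### A.5 Proof of Theorem 3.1

#### Upper bounds in a and b

Suppose $P^\gamma=Q^{\gamma'}$. Put $\nu=P-Q$, $\bar\gamma=(\gamma+\gamma')/2$ and $u_t=y_t-1/2$. By (5), $f_r=f'_r$ almost everywhere on $\{\bar\gamma_r>0\}$. Hence

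$$
\int h\,d\nu=0\quad\text{for every bounded }h(v,y_r)\text{ that vanishes where }\bar\gamma_r=0. \tag{6}
$$

The two laws agree on $V$. They therefore share the weight $\alpha$, and $\int|\alpha|\,d|\nu|\le4$. By (1), $|\theta-\theta'|=|D|$, where $D=\int\alpha u_T\,d\nu$. In Design B we also have $D=\int\alpha u_t\,d\nu$ for every $t$.

Suppose a function $C$ has values in $[c_1,c_2]\subset(0,\infty)$ and satisfies $\int\alpha u_TC\,d\nu=0$. Since $|u_T|\le1/2$,

$$
\frac{|D|}2=\frac12\left|\int\alpha u_T\Bigl(1-\frac{2C}{c_1+c_2}\Bigr)d\nu\right|\le\frac{c_2-c_1}{c_2+c_1}. \tag{7}
$$

Let $G_t=\sum_{r\ni t}\bar\gamma_r\in[1-\delta,1]$. By (6), $\int\alpha u_tG_t\,d\nu=0$. Taking $C=G_T$ in (7) gives the bound $\delta/(2-\delta)$.

Next, let $C(v,y)$ count the inclusion-minimal members of the nonempty family $\{r\ni T:\bar\gamma_r(v,y_r)>0\}$. Whether $r$ is such a member depends only on $(v,y_r)$, so (6) applies to each term of the count. Sperner's theorem states that a family of subsets of $[m]$, none containing another, has at most $N$ members. Hence $1\le C\le N$, and (7) gives the bound $(N-1)/(N+1)$.

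Finally, consider Design B. Since $f_{[T]}=f'_{[T]}$ on $\{\bar\gamma_{[T]}>0\}$, we have $\bar\gamma_{[T]}=0$ almost everywhere for $|\nu|$. At such points $\sum_tG_t=\sum_r|r|\bar\gamma_r\le T-1$. Each $G_t/(1-\delta)-1$ is nonnegative, so

$$
|D|=\frac1T\left|\sum_t\int\alpha u_t\Bigl(\frac{G_t}{1-\delta}-1\Bigr)d\nu\right|
\le\frac2T\Bigl(\frac{T-1}{1-\delta}-T\Bigr)
=2\,\frac{\delta-1/T}{1-\delta}.
$$

#### Lower bound in a

Let $\delta=1-a/b$ with integers $1\le a<b$. Suppose $r_1,\dots,r_b$ are as in Lemma A.2, and that each $t\in[m]$ is omitted from at most $\delta b$ of them. With $s_i=s_i(y_{r_i})$, define

$$
\gamma_{r_i\cup\{T\}}=\frac{s_i}b,\qquad
\gamma_{[m]}=\min\Bigl\{\delta,\ 1-\frac1b\sum_is_i\Bigr\},
$$

and give the remaining probability to the complete record. This satisfies Assumption 2.2.

Define $P$ as follows.

- With probability $a/(a+b)$, set $s=\mathbf 1$ and $Y_T=0$.
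- With probability $b/(a+b)$, choose $s$ uniformly among the vectors with $a$ ones, and set $Y_T=1$.

Then draw $Y_{[m]}\sim L_s$. Obtain $Q$ from $P$ by replacing $Y_T$ with $1-Y_T$.

Neither law produces complete records, and the two agree on pattern $[m]$. Pattern $r_i\cup\{T\}$ occurs only when $s_i=1$. Given $s_i=1$, Lemma A.2 shows that $Y_{r_i}$ has a fixed law and is independent of $Y_T$. Moreover,

$$
P(s_i=1,Y_T=1)=\frac b{a+b}\cdot\frac ab=P(s_i=1,Y_T=0).
$$

So the two laws agree on this pattern too. The means of $Y_T$ differ by $(b-a)/(b+a)=\delta/(2-\delta)$, and Lemma A.1 applies.

It remains to choose the sets. If $b\le m$, take $r_i=[m]\setminus\{i\}$ for $i\le b$. Each wave is omitted at most once, and $1\le b-a=\delta b$. This covers all fractions with denominator at most $T-1$.

For $\delta=1-1/N$, take $a=1$, $b=N$, and all subsets of $[m]$ of size $\lceil m/2\rceil$. Each wave is omitted from at most half of them, and $\delta\ge1/2$. The resulting gap is $(N-1)/(N+1)$. Monotonicity extends this lower bound to all larger $\delta$.

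#### Lower bound in b

Let $\delta=1/k$. The claimed value is $(T-k)/\{T(k-1)\}$ when $T\le2k-1$, and $1/(2k-1)$ when $T\ge2k-1$.

First suppose $T\le2k-1$, and put $d=T-k\in\{1,\dots,k-1\}$.

*The mechanism.* Each wave holds a pair $(W_t,Z_t)\in\{0,1\}\times\mathcal G$, with $\mathcal G$ from Lemma A.3. Fix $0<\zeta<1/2$ and an injection $e:\mathcal G\to[0,1]$. Encode the pair injectively as

$$
Y_t=(1-\zeta)W_t+\zeta e(Z_t).
$$

Define

$$
\gamma_{[T]\setminus\{j\}}=\frac{\mathbf 1\{j\in S(z)\}}k,\qquad \gamma_{[T]}=1-\frac{|S(z)|}k.
$$

Assumption 2.2 holds by Lemma A.3(1).

*The two laws.* Draw a uniform $k$-subset $S$ of $[T]$. Independently, draw an integer $U$ by tossing a fair coin.

- On heads, $U=d+1$.
- On tails, $U=k$ with probability $d/(k-1)$, and $U=k-1$ otherwise.

Let $W$ be the indicator vector of a uniform $U$-subset of $S$. Given all of these, draw $Z\sim L_S$. This defines $P$. Obtain $Q$ by replacing $W$ with $\mathbf 1-W$.

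*The observed laws agree.* Under both laws exactly one wave is missing, chosen uniformly from $S$. Condition on wave $j$ being missing, which is equivalent to conditioning on $j\in S$. By Lemma A.3(3), $Z_{-j}$ has a fixed law and is independent of $W$. It therefore suffices to show that $W_{-j}$ and $\mathbf 1-W_{-j}$ have the same conditional law under $P$.

The vector $W_{-j}$ is exchangeable, so only its sum $U-W_j$ matters. Given $U$ and $j\in S$, we have $W_j=1$ with probability $U/k$.

- On heads, the sum is $d+1$ with probability $(k-1-d)/k$, and $d$ otherwise.
- On tails, the sum is $k-2$ with probability $\frac{k-1-d}{k-1}\cdot\frac{k-1}k=(k-1-d)/k$, and $k-1$ otherwise.

The map $c\mapsto T-1-c$ exchanges $d+1$ with $k-2$, and $d$ with $k-1$. It thus exchanges the two equally likely cases, which proves the symmetry.

*The means differ.* We have

$$
\mathbb E[U]=\frac{d+1}2+\frac12\Bigl(k-1+\frac d{k-1}\Bigr)=\frac T2+\frac d{2(k-1)}.
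$$

By symmetry, $\mathbb E_PW_t=\mathbb E[U]/T$. The law of $Z$ is the same under $P$ and $Q$. Hence, for every $t$,

$$
\mathbb E_PY_t-\mathbb E_QY_t=(1-\zeta)\Bigl(\frac{2\,\mathbb E[U]}T-1\Bigr)=(1-\zeta)\frac{T-k}{T(k-1)}.
$$

Apply Lemma A.1 and let $\zeta\downarrow0$.

If $T>2k-1$, use this construction on the first $2k-1$ waves. Let the remaining waves be copies of wave $2k-1$, missing exactly when it is. Assumption 2.2 still holds and the observed laws still agree. Every mean differs by $(1-\zeta)/(2k-1)$, and we conclude as before.

#### Part c

Let $G=\mathbb P[T\in R\mid V,Y]\in[1-\delta,1]$. The quantity

$$
\frac2{2-\delta}\,\mathbb E[\alpha\mathbf 1\{T\in R\}u_T]=\frac2{2-\delta}\,\mathbb E[\alpha Gu_T]
$$

is determined by the law of $\mathcal D$. Since $\mathbb E|\alpha u_T|\le1$, it lies within $\delta/(2-\delta)$ of $\mathbb E[\alpha u_T]$. By (1), the radius is at most $\delta/(2-\delta)$.

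For the converse, let all $T$ waves equal a single Bernoulli variable with mean $1/(2-\delta)$. When it equals one, delete all waves with probability $\delta$, and otherwise delete nothing. Recorded zeros and recorded ones each have probability $(1-\delta)/(2-\delta)$. Exchanging the roles of zero and one therefore preserves the observed law, and it changes each mean by $\delta/(2-\delta)$. Apply Lemma A.1. ∎

### A.6 Proof of Theorem 2.7

If $\delta<1/(T-1)$, Proposition 2.6 shows that the law of $\mathcal D$ determines each $P_t$. It then determines $\theta$ by (1).

If $\delta\ge1/(T-1)$, then $T\ge3$. Theorem 3.1 at $1/(T-1)$ and monotonicity give $\Delta_{\rm F}\ge1/(2T-3)$ and $\Delta_{\rm B}\ge1/\{T(T-2)\}$. ∎

### A.7 Proof of Corollary 3.4

**a.** Take two members of the model with the same law of $\mathcal D$. For any estimator, $\mathbb E|\hat\theta-\theta|+\mathbb E|\hat\theta-\theta'|\ge|\theta-\theta'|$. A valid interval contains both $\theta$ and $\theta'$ with probability at least $1-2\beta$. Taking the supremum over such pairs gives both claims.

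**b.** Let $\mathbb P_n$ be the empirical law of $\mathcal D$. Choose $(\hat P,\hat\gamma)$ to minimize $H(\hat P^{\hat\gamma},\mathbb P_n)$ over the compact set of laws on the given finite set and mechanisms satisfying Assumption 2.2. By the triangle inequality, $H(\hat P^{\hat\gamma},P^\gamma)\le2H(\mathbb P_n,P^\gamma)$. Also

$$
\mathbb EH^2(\mathbb P_n,P^\gamma)\le\mathbb E\chi^2(\mathbb P_n\,\|\,P^\gamma)\le K/n.
$$

Now apply Proposition 2.6. ∎

## B Additional theoretical remarks

### B.1 Two periods, both outcomes missing

Suppose there are only two outcomes, $Y_1$ before treatment and $Y_2$ after it, and that either may be missing. Let $V=(X,A)$.

**Proposition B.1.** *Let Assumption 2.1 hold for these two waves, together with Assumption 2.2a. Replace Assumption 2.2b by weak overlap: $\sum_{r\ni t}\gamma_r>0$ everywhere, for $t=1,2$. Then the ATT is identified.*

*Proof.* Statement (6) does not use overlap. Take a bounded function $h(v,y_1)$ and write

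$$
h=h\mathbf 1\{\bar\gamma_{\{1\}}>0\}+h\mathbf 1\{\bar\gamma_{\{1\}}=0\}.
$$

The first term integrates to zero against $\nu$, by (6) with $r=\{1\}$. By weak overlap, the second vanishes where $\bar\gamma_{\{1,2\}}=0$, so it integrates to zero as well. Hence the law of $(V,Y_1)$ is identified, and by symmetry so is that of $(V,Y_2)$. These determine the ATT, which equals $\mathbb E[\alpha(Y_2-Y_1)]$. ∎

### B.2 Sequential mechanisms

Some MAR mechanisms cannot be produced by opening records one at a time and deciding what to open next from what has been seen (Robins and Gill, 1997). Restricting the model to such sequential mechanisms does not move the threshold.

The mechanism in the proof of Theorem 3.1a is sequential. Choose $i$ uniformly from $[b]$ and open the waves in $r_i$. If $s_i=1$, open wave $T$ and stop. Otherwise open the rest of $[m]$, and then leave wave $T$ unopened with probability $\min\{1,\delta/(1-\sum_ls_l/b)\}$. So Theorem 3.1a holds unchanged for sequential mechanisms.

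For Design B, use this same construction at $\delta=1/(T-1)$. Let $Y_*$ take $T$ equally likely values, which specify the wave that plays the role of wave $T$. Given $Y_*$, all other waves have the same law under $P$ and $Q$. Every baseline mean therefore differs by $1/\{T(2T-3)\}$, and Lemma A.1 shows that identification fails.

### B.3 Support, and the form of parallel trends

The lower bounds in Theorem 3.1a and b do not rely on degenerate supports. Mixing $P$ and $Q$ with a common full-support law of $Y$, with weight $\tau$, preserves the equality of the observed laws. It multiplies the gap in means by $1-\tau$.

TKR state parallel trends as a conditional independence, whereas we use the usual version in means. Our examples for Design F also satisfy the independence version, since $Y_*=0$ and the untreated outcomes have the same law in both arms. For Design B, our lower bounds concern the version in means.
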